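# Memory, Time and Ambiguity in the Database Signaling Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the signaling game model of database querying, a user and a query interface build a mutual language from their successful interactions. We ask how good a language can be reached in $T$ interactions by an interface that keeps $S$ bits, when random bits and computation are free. We answer with a convex program: a fractional matching of entities to queries, with capacities for time and an entropy budget for memory. For every database, known prior and ranking function, we construct an interface that comes within $\varepsilon$ of the value of this program against a Roth–Erev user with unknown habits. It uses $S$ bits in expectation and $O(T)$ interactions, once every entity served is charged a constant number of extra bits. Conversely, take any game and hide each entity among $K$ look-alikes. Up to constants of the same kind, no interface that learns only from successes exceeds the value for the best ranking function by more than $O(1/K)$. For users who explore at a constant rate, this converse covers all interfaces. For Roth–Erev users, we show that the restriction is needed. With Zipf habits, the bounds give the exact exponent of the trade-off between memory and time.

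## 1 Introduction

A query that leaves some attributes unspecified may match many tuples, only one of which the user wants. Termehchy and Touri [19] model this situation as a signaling game, in which the user and the interface gradually agree on what each query means. They judge an interface by how unambiguous the resulting language is and how soon it forms. Their learning rule keeps a counter for each rewarded pair of a query and an entity, and they leave open how to maintain a strategy for a very large database. Ambiguity, time and memory are thus the three quantities of interest. This paper studies how they constrain one another.

The constraints depend on the fact that users also learn [15]. Consider a user whose favorite query for some film matches $K$ films. The interface can guess until it succeeds and then store the answer, which takes about $K$ attempts and $\log K$ bits. It can instead fix an arbitrary answer to every query and store nothing. Then the user must stumble on a wording that happens to work, and she is the one who remembers it. This is slow if she rarely varies her wording. Between these extremes, the interface can allow $2^b$ answers per query and store $b$ bits. It has to make this choice for every entity without knowing the user's habits, and different entities may compete for the same query.

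We describe the outcome by a convex program with value $U_\gamma(S,T)$, where $\gamma$ is a surcharge in bits for each entity served. The interface knows the prior, returns at most one entity per interaction, and pays only for the bits it keeps between interactions.

- **The value can be attained** (Theorem 5.6). For every database, prior and ranking function, one interface reaches payoff $U_\gamma(S,T)-\varepsilon$ with a Roth–Erev user, whatever her habits. It needs $CT$ interactions and $S$ bits in expectation. The constants $\gamma$ and $C$ depend only on $\varepsilon$ and the user's total initial weight per entity. The interface withholds many answers while it learns.
- **The value cannot be beaten on blow-ups** (Theorem 6.2). In the $K$-fold blow-up of any game, an interface that learns only from successes has payoff at most $U_{-3}(S,192T)+48/K$ for some ranking function. The rule of [19] and our rule are both of this kind. The bound holds for all interfaces if the user explores at a constant rate, but not if she follows Roth–Erev (Proposition 6.5).

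For example, suppose that each of $K$ look-alike entities has its own wordings, with frequencies proportional to $j^{-z}$ for some $z>1$. Allow $K^\tau$ interactions per entity, where $1<\tau<z$. To build a nearly perfect language with a Roth–Erev user, an interface that learns from successes needs about $\frac{z-\tau}{z-1}\log K$ bits per entity, and this many suffice (Corollary 6.4). For $z=2$, to leading order, each extra bit per entity halves the time.

The main difficulty is that the interface must find a nearly optimal matching in an unknown graph, while its budget may be a constant number of bits per entity. It then cannot write down even the edges it has found. Our rule leaves those edges in the user's memory and reads them back when she repeats a query that once worked.

## 2 Related Work

Researchers have analyzed the long-run behavior of Roth–Erev reinforcement [18] in signaling games. It yields a perfect language with two equally likely states and two signals [2]. In larger games its payoff converges, but imperfect languages have positive probability [11, 12]. Catteeuw and Manderick [5] give a rule for both players that reaches optimal communication, and Ananthakrishnan et al. [1] design learning algorithms for the wider class of assistance games. McCamish et al. [15] find that Roth–Erev reinforcement fits long interaction logs well, and they implement a reinforcing interface over large databases. We take the user's rule as given and optimize over interfaces with limited memory. We know of no earlier bounds that relate payoff, time and memory in this game.

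Memory limits have been studied for bandits [4], prediction with experts [16] and parity learning [17]. In those problems the learner has no partner who can remember part of the solution.

Our proofs use several known ideas. Shared randomness lets one describe a sample in about as many bits as a relative entropy [10, 13], and values can be stored without their keys [6]. We adapt the ascending auction [8] and its versions with few passes [3, 14]. The memory lower bound follows the usual rate–distortion argument [7], and the time lower bound is a guessing problem with feedback in the spirit of [9].

## 3 Framework

### 3.1 Basic Definitions

There are $m$ entities and $n$ queries, and each query *matches* a nonempty set of entities. In [19] the entities are the rows of a table and the queries are partially specified rows. We allow any match relation. The user's intents have a prior $\pi$. A *ranking function* is an $n\times m$ stochastic matrix $Q$ with $Q_{ji}=0$ unless $j$ matches $i$. It corresponds to the initial database strategy of [19].

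We write $[m]=\{1,\dots,m\}$, $\log$ for the logarithm to base two, $a^+=\max(a,0)$ and $\log^+a=(\log a)^+$.

### 3.2 A Signaling Game Model with Bounded Memory

In each round an intent $i$ is drawn independently from $\pi$. The user submits a query, and the interface returns one matching entity or nothing. The round is a *success* if it returns $i$, and both players see whether this happened. The *payoff* $u_t$ is the probability that round $t+1$ is a success.

**The user.** Her *habits* form an $m\times n$ stochastic matrix $P$ supported on matching pairs. For each entity she keeps the list of queries that have succeeded for it, with repetitions. Suppose that her intent is $i$ and its list has length $r$. With probability $\eta_r$ she *explores*, by submitting query $j$ with probability $P_{ij}$. Otherwise she submits a uniformly random entry of the list, or nothing if the list is empty. We assume

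$$1\ge\eta_0\ge\eta_1\ge\cdots,\qquad \eta_r>0\text{ for all }r,\qquad \eta_1<1,$$

and put $\eta_\infty=\lim_r\eta_r$. A *Roth–Erev user* with initial weights $AP_{ij}$ and unit rewards is exactly the case $\eta_r=A/(A+r)$, for which $\eta_\infty=0$. A *steady user* has constant $\eta_r$.

**The interface.** It knows the match relation, $\pi$, $Q$ and $(\eta_r)$, but not $P$. It has a clock and a read-only random string that is independent of the user. Between rounds it keeps only a binary string from a fixed prefix-free set, its *memory*. Its answers and updates are arbitrary functions of these data and of what it sees in the current round.

The interface *uses $S$ bits* if the maximum length of its memory over time has expectation at most $S$. It is *success-driven* if, after a failed round, its new memory depends only on the old memory, the clock and the random string. The rule analyzed in [19] is success-driven.

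### 3.3 The Value of Memory and Time

Let $U_\gamma(S,T)$ be the maximum of $\sum_{i,j}\pi_ix_{ij}$ over all $x\ge0$ that satisfy

$$\sum_jx_{ij}\le1\ \text{ for all } i,\qquad \sum_ix_{ij}\le1\ \text{ for all } j, \tag{1}$$

$$x_{ij}\le T\pi_iP_{ij}Q_{ji}\ \text{ for all } i,j, \tag{2}$$

$$\sum_{i,j}x_{ij}\Big(\log^+\frac{x_{ij}}{Q_{ji}}+\gamma\Big)\le S. \tag{3}$$

Terms with $x_{ij}=0$ are zero. For $T=\infty$, constraint (2) means that $x_{ij}=0$ whenever $\pi_iP_{ij}Q_{ji}=0$. All the constraints are convex.

One may read $x_{ij}$ as the probability that $j$ becomes the word for $i$. Constraint (1) forbids ambiguity. The right side of (2) is the expected number of successes of the pair in $T$ rounds under the initial strategies. Constraint (3) charges for making an answer more likely than the ranking function makes it.

Suppose that $Q$ is positive on all matches and that $S$ and $T$ are large. Then the value is that of a maximum-weight matching in the support of $P$, which is the best payoff that the user's vocabulary permits.

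## 4 An Adaptation Mechanism

Fix $\varepsilon\in(0,1)$, $S>0$ and an integer $T\ge1$. Take an integer $d\ge23/\varepsilon$, and put $\delta=1/d$ and $N=2d^2(d+1)+1$. Let $W\ge4d^3+1$ be a power of two. Four more constants, $R$, $b$, $C_1$ and $\gamma\ge d^2$, are chosen in this order in Section 5. A *constant* depends only on $\varepsilon$ and $(\eta_r)$.

The interface attends only to the entities in

$$H=\{i:\ S\pi_i\ge\delta\gamma,\ \ T\pi_i\ge\delta\}.$$

If $H$ is empty, it does nothing. Otherwise a uniformly random function $h$ assigns the queries to $d|H|$ *cells*. The interface will auction the cells to the entities. Time is divided into search passes and recall passes according to a fixed timetable. Let $L$ be the number of search passes in it.

**Codes.** Each search pass has a *level* $k\in[d^2]$. For $i\in H$ and $Q_{ji}>0$, let $B_{ij}$ be the least member of $\{1,2,4,\dots\}$ that is at least

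$$\min\{2^{k\delta S\pi_i},\ 1/Q_{ji},\ T\pi_i\}.$$

Then

$$\log B_{ij}\le k\delta S\pi_i+1,\qquad B_{ij}Q_{ji}\le2,\qquad B_{ij}\le2dT\pi_i. \tag{4}$$

Using fresh bits of the random string, the pass *selects* each pair $(i,j)$ independently with probability $\min(1,B_{ij}Q_{ji})$. The *load* of $j$ is the sum of $1/B_{ij}$ over its selected pairs. It has mean at most $1$.

If the load is at most $W$, Kraft's inequality gives a prefix-free code for $j$ in which each selected $i$ has a codeword of length $\log(WB_{ij})$. Otherwise the code of $j$ is empty. To *draw* from a code is to decode a fresh random string. This produces each coded entity $i$ with probability $1/(WB_{ij})$, and otherwise nothing. The codes can be recomputed from the random string, so they take no memory.

**Tickets.** When a coded pair $(i,j)$ succeeds, the interface may issue a *ticket* to $i$. The ticket holds the number of the search pass, the value $\log B_{ij}$, and a $b$-bit *tag* $g(i,j)$. Here $g$ is a uniformly random function, and each recall pass checks its own independent function. The ticket holds neither $j$, nor its cell, nor the codeword.

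**Recall passes.** A recall pass concerns a set of tickets, at most one per entity, and lasts $C_1T$ rounds. On query $j$, the interface picks $s\in[L]$ uniformly and draws $i$ from the code of $j$ in search pass $s$. It returns $i$ if $i$ has not yet succeeded in this recall pass and its ticket agrees with $s$, $B_{ij}$ and $g(i,j)$. Otherwise it returns nothing. On a success, we say that $i$ is *recalled at $j$*. Its tag is then recomputed at $(i,j)$ with the next tag function.

The mechanism is as follows.

a. For each $\lambda\in\{0,\delta,2\delta,\dots,1\}$, run an auction with weights $w_{ik}=\pi_i(1-\lambda k\delta)$. Initially every cell $c$ has price $p_c=0$ and every entity in $H$ is *free*. Repeat the following *sweep* at most $d^2$ times.

   i. For $a=1,1-\delta,\dots,\delta$ in this order, and for each level $k$, run $R$ search passes of $8dT$ rounds each. On query $j$, draw $i$ from its code. Return $i$ if it is free and
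   $$w_{ik}-p_{h(j)}\ge a\pi_i, \tag{5}$$
   and otherwise return nothing. On a success, $i$ *buys* the cell $h(j)$. Raise its price by $\lceil\delta S\pi_i\rceil/S$, issue a ticket to $i$, and record the new price with the ticket. The entity is no longer free.

   ii. Run a recall pass for the tickets of this auction. An entity keeps its ticket if it is recalled at a query whose cell has the recorded price. Every other ticket holder is *released*: it loses its ticket and becomes free.

   iii. If the entities just released have total prior at most $4\delta$, end the auction and idle for the rest of its allotted time.

b. The *outcome* of an auction is its final set $\mathcal A$ of ticket holders. It has value $v=\sum_{i\in\mathcal A}\pi_i$ and cost $\kappa=\sum_{i\in\mathcal A}\pi_ik_i\delta$, where $k_i$ is the level of the ticket of $i$. Add an empty outcome with $v=\kappa=0$. Choose one outcome at random, from a distribution that maximizes the mean of $v$ subject to the mean of $\kappa$ being at most $1-\delta$.

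c. Run a recall pass for the chosen outcome. When $i$ is recalled at $j$, write in cell $h(j)$ the number of the search pass, the codeword of $i$, and the integer $\lceil S\pi_i\rceil$. Each cell keeps one record whose integer is largest.

d. From then on, answer $j$ by decoding the word in cell $h(j)$ with the code of $j$ in the recorded pass. If the cell is empty or decoding fails, return nothing.

Three properties follow directly from this description.

- The mechanism is success-driven.
- An entity succeeds at most twice per sweep and once in step c. Its list therefore has length at most $N$ before step d, however large $R$ is.
- Since $\delta S\pi_i\ge1$ on $H$, a purchase by $i$ raises a price by between $\delta\pi_i$ and $2\delta\pi_i$. By (5), the new price is at most $2\pi_i$.

## 5 Analysis of the Learning Rule

We first bound the memory. We then turn an optimal solution of the program into a benchmark for the auctions and show that they nearly attain it. The benchmark appears only in the analysis.

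**Lemma 5.1** *Given the other constants, if $\gamma$ is large enough, then the mechanism uses $S$ bits. Moreover, its memory never exceeds $(\kappa+\delta)S$ bits, where $\kappa$ is the cost of the chosen outcome.*

Proof: Store the entities and the cells in a fixed order, with self-delimiting integers. Prices are multiples of $1/S$, and a cell last bought by $i$ has price at most $2\pi_i$. Each entity accounts for a constant number of positive prices, tickets and final records. Apart from the codewords, each of these takes $O(\log(S\pi_i))$ bits. Every remaining cell takes $O(1)$ bits.

So, for a constant $C_2$ that does not depend on $\gamma$, the memory is at most

$$\kappa S+C_2\sum_{i\in H}\log(S\pi_i)\ \le\ \kappa S+C_2S\,\frac{\log(\delta\gamma)}{\delta\gamma}.$$

Here (4) bounds the codewords, and we used that $(\log s)/s$ decreases for $s\ge3$. The last term is at most $\delta S$ for large $\gamma$. Finally, $E\kappa\le1-\delta$. □

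**Lemma 5.2** *If $H$ is empty, then $U_\gamma(S,T)\le2\delta$. Otherwise there are levels $k_{ij}$ and numbers $y_{ij}\ge0$ for $i\in H$, random only through $h$, whose sum is at most $1$ over each entity and over each cell, and which satisfy*

$$y_{ij}\le Q_{ji}\min\{2^{k_{ij}\delta S\pi_i},\,T\pi_iP_{ij}\},\qquad \sum_{i,j}\pi_iy_{ij}k_{ij}\delta\le1+\delta.$$

*Their value $v(y)=\sum_{i,j}\pi_iy_{ij}$ satisfies $Ev(y)\ge U_\gamma(S,T)-4\delta$.*

Proof: Let $x$ be optimal. By (3), $\sum x_{ij}\le S/\gamma$, so the entities with $S\pi_i<\delta\gamma$ contribute at most $\delta$ to its value. By (2), so do those with $T\pi_i<\delta$. This proves the first claim. By (3), the pairs with $\log^+(x_{ij}/Q_{ji})>dS\pi_i$ also contribute at most $\delta$. Set all these entries to zero.

Let $k_{ij}$ be the least $k\ge1$ with $\log^+(x_{ij}/Q_{ji})\le k\delta S\pi_i$, and take $k_{ij}=1$ if $x_{ij}=0$. Then $k_{ij}\le d^2$, and (1) and (3) give $\sum\pi_ix_{ij}k_{ij}\delta\le1+\delta$.

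Put $X_j=\sum_ix_{ij}\le1$. Let $Z_j$ be the sum of $X_{j'}$ over the other queries $j'$ in the cell of $j$, and set $y_{ij}=x_{ij}/(1+Z_j)$. The denominator is at least the total $x$-mass of the cell, so each cell has $y$-mass at most $1$. Also $EZ_j\le|H|/(d|H|)=\delta$, and hence $Ey_{ij}\ge(1-\delta)x_{ij}$. □

Consider a search pass with parameters $(a,k)$. Call a query $j$ *acceptable* for $i$ if $k_{ij}=k$ and (5) holds. Say that $i$ *misses* the pass if, at its end, $i$ is free and its acceptable queries have $y$-mass greater than $\delta^3$.

**Lemma 5.3** *There is a constant $c_0>0$, independent of $R$, $b$, $C_1$ and $\gamma$, such that an entity misses a search pass with probability at most $1-c_0$, given $h$ and the history before the pass.*

Proof: We may assume that $i$ is free at the start. Failures do not change the state. We can therefore decide each round with an independent uniform variable $\xi_t\in[0,1]$. A round with intent $i'$ and query $j$ succeeds exactly when $i'$ is free, is coded for $j$, satisfies (5), and $\xi_t\le1/(WB_{i'j})$.

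Call $j$ *safe* if the entities other than $i$ put load at most $W-1$ on it. A query is unsafe with probability at most $1/(W-1)\le\delta^3/4$. So, with probability at least $1/2$, the unsafe queries have $y$-mass at most $\delta^3/2$ in row $i$. The number of rounds with intent $i$ has mean $8dT\pi_i\ge8$. By Chebyshev's inequality it is at least $T\pi_i$ with probability at least $1/2$. These two events are independent.

Condition on the intents, on the randomness of the rounds with other intents, and on all selections except those of the pairs $(i,j)$ with $j$ safe. Consider the *shadow run* in which $i$ never succeeds. It is determined by what we have conditioned on, because selecting $i$ at a safe query changes no other entity's chance of being drawn. The real run agrees with the shadow run until $i$ succeeds.

Suppose that both events above hold. If the acceptable queries have mass at most $\delta^3$ at the end of the shadow run, then $i$ cannot miss. Otherwise the safe ones among them with $y_{ij}>0$ form a set $J$ of mass at least $\delta^3/2$. Prices only rise, so these queries are acceptable throughout the shadow run.

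For $j\in J$, let $I_j$ indicate that $(i,j)$ is selected and that some round of the shadow run has intent $i$, query $j$ and $\xi_t\le1/(WB_{ij})$. If some $I_j=1$, then $i$ buys a cell in the real run. The user explores with probability at least $\eta_N$. By (4) and Lemma 5.2,

$$EI_j\ \ge\ \frac{B_{ij}Q_{ji}}2\cdot\frac12\min\Big\{1,\frac{\eta_NT\pi_iP_{ij}}{WB_{ij}}\Big\}\ \ge\ \frac{\eta_N}{4W}\,Q_{ji}\min\{B_{ij},T\pi_iP_{ij}\}\ \ge\ \frac{\eta_N}{4W}\,y_{ij}.$$

The last step uses that $y_{ij}/Q_{ji}$ is at most each of the three numbers that define $B_{ij}$. Hence $\mu=\sum_{j\in J}EI_j$ is at least $\mu_0=\eta_N\delta^3/(8W)$.

The selections are independent, the rounds are independent, and each round has only one query. The $I_j$ therefore have nonpositive covariances. The second moment inequality gives $\Pr(\sum I_j>0)\ge\mu/(1+\mu)$. Take $c_0=\mu_0/(4+4\mu_0)$. □

**Lemma 5.4** *Let $\theta=(1-\eta_1)/N$. Suppose that $i$ enters a recall pass with a ticket whose tag was computed at query $j$. The probability that $i$ is not recalled at $j$ is at most*

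$$\frac{2^{-b}}{\theta}+\exp\Big(-\frac{C_1\theta}{2dLW}\Big).$$

Proof: Until $i$ succeeds, the user's strategy for $i$ is fixed. It gives $j$ probability at least $\theta$, since $j$ is on her list. Let $F$ be the probability that it gives to the queries $j'\ne j$ with $g(i,j')=g(i,j)$. No decision before this pass has depended on $g$, so $EF\le2^{-b}$.

Let $B$ be the value on the ticket. Given $g$, a round with intent $i$ recalls $i$ at $j$ with probability at least $\theta/(LWB)$. It recalls $i$ elsewhere with probability at most $F/(LWB)$, because any other accepted query must have the same value $B$. So $i$ is recalled at a wrong query with probability at most $EF/\theta$. It is not recalled at all with probability at most $\exp(-C_1T\pi_i\theta/(LWB))$. Now use (4). □

Call an entity *faulty* if one of its recalls goes wrong in the sense of Lemma 5.4, or if it misses all $R$ passes for some $(a,k)$ in some sweep. The number of occasions for either event depends only on $d$. By Lemmas 5.3 and 5.4, we can choose $R$, and then $b$ and $C_1$, so that

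$$\Pr(i\text{ is faulty})\le\delta^4\qquad\text{for every }i\in H. \tag{6}$$

We then choose $\gamma$ by Lemma 5.1.

**Lemma 5.5** *Suppose that the entities that become faulty in step a have total prior $\varphi\le\delta^3$. Then the outcome of the auction with parameter $\lambda$ satisfies*

$$v-\lambda\kappa\ \ge\ v(y)-\lambda(1+\delta)-11\delta.$$

Proof: A non-faulty entity keeps its ticket in a recall pass exactly when it is still the last buyer of its cell. So it is the last buyer of at most one cell at any time. A faulty entity is the last buyer of at most $d^2$ cells. Hence $\sum_cp_c\le2+2d^2\varphi\le4$.

Each purchase by $i$ adds at least $\delta\pi_i$ to this sum, and each release follows a purchase of its own. The released entities therefore have total prior at most $4d$, summed over all sweeps. It follows that the test in step a.iii is met within $d^2$ sweeps.

At the final prices, put

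$$s_i=\sum_jy_{ij}\big(w_{ik_{ij}}-p_{h(j)}\big)^+\le\pi_i.$$

Since each cell has $y$-mass at most $1$,

$$v(y)-\lambda(1+\delta)\ \le\ \sum_{i,j}y_{ij}w_{ik_{ij}}\ \le\ \sum_is_i+\sum_cp_c. \tag{7}$$

Suppose that a non-faulty $i$ is still free after all passes of a sweep with threshold $a$. At each of the $d^2$ levels, its acceptable queries then have mass at most $\delta^3$. Prices only rise, so $s_i\le(a+\delta)\pi_i$. There are now three kinds of entities.

- Let $i$ be non-faulty and end with a ticket for cell $c(i)$, bought at threshold $a$. Either $a=1$, or $i$ was still free after threshold $a+\delta$. In both cases $s_i\le(a+2\delta)\pi_i$. By (5), $w_{ik_i}-p_{c(i)}\ge(a-2\delta)\pi_i$. Hence $s_i+p_{c(i)}\le w_{ik_i}+4\delta\pi_i$.
- A non-faulty $i$ that was free throughout the last sweep has $s_i\le2\delta\pi_i$.
- Every other entity is faulty or was released in the last sweep. Their terms $s_i$ sum to at most $\varphi+4\delta$.

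The cells with positive price that are not covered by the first case were last bought by faulty entities. Their prices sum to at most $2d^2\varphi$. Every ticket has $w_{ik_i}\ge0$ by (5). The right side of (7) is thus at most

$$\sum_{i\in\mathcal A}w_{ik_i}+8\delta+\varphi+2d^2\varphi\ \le\ v-\lambda\kappa+11\delta.\qquad\square$$

**Theorem 5.6** *For every $\varepsilon\in(0,1)$ and every sequence $(\eta_r)$ as in Section 3.2, there are constants $\gamma$ and $C$ with the following property. For every match relation, prior, ranking function, $S$ and $T$, the mechanism is success-driven and uses $S$ bits. For all habits $P$, it satisfies*

$$u_t\ \ge\ U_\gamma(S,T)-\varepsilon-\eta_\infty\qquad\text{for all }t\ge CT.$$

*In particular, the loss is at most $\varepsilon$ for a Roth–Erev user.*

Proof: By Lemma 5.2 we may assume that $H$ is nonempty. Lemma 5.1 bounds the memory, and steps a–c take $O(T)$ rounds.

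By (6), the hypothesis of Lemma 5.5 holds with probability at least $1-\delta$. Suppose that it does. By linear programming duality, the best mean value of a random outcome with mean cost at most $1+\delta$ is

$$\min_{\lambda\ge0}\Big\{\lambda(1+\delta)+\max_{\text{outcomes}}(v-\lambda\kappa)\Big\}.$$

For $\lambda\ge1$, the empty outcome makes the expression at least $1$. For $\lambda<1$, round $\lambda$ up to a multiple of $\delta$ and apply Lemma 5.5. The expression is then at least $v(y)-13\delta$. Mixing with the empty outcome lowers the budget to $1-\delta$ at a further loss of at most $2\delta$. With Lemma 5.2, the chosen outcome therefore satisfies

$$Ev\ge U_\gamma(S,T)-20\delta. \tag{8}$$

Call $i$ *installed* if its record remains in a cell after step c. The non-faulty members of the chosen outcome write to distinct cells. A faulty entity $i$ excludes at most one of their records, and the owner of that record has prior at most $2\pi_i$. By (6), the installed entities have expected total prior at least $Ev-3\delta^4\ge Ev-\delta$.

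In step d the answers are fixed, so each query works for $i$ either always or never. An installed entity starts this step with at most $N$ list entries, at least one of which works. Every later entry works. So each round with intent $i$ succeeds with probability at least $\theta$, and after $r\ge N$ further successes this probability is at least $(1-\eta_r)(1-N/r)$.

Choose a constant $r$ for which this bound is at least $1-\eta_\infty-\delta$. Since $T\pi_i\ge\delta$, these $r$ successes occur within $O(T)$ rounds with probability at least $1-\delta$. From then on,

$$u_t\ \ge\ Ev-3\delta-\eta_\infty\ \ge\ U_\gamma(S,T)-23\delta-\eta_\infty. \tag{9}$$

This proves the theorem. □

When the program promises a perfect language, the memory bound can be made to hold in every run.

**Corollary 5.7** *With different constants $\gamma$ and $C$, a variant of the mechanism never keeps more than $(1+\varepsilon)S$ bits. If $U_\gamma(S,T)=1$, it has $u_t\ge1-\varepsilon-\eta_\infty$ for all $t\ge CT$.*

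Proof: Take $\delta\le\varepsilon^2/63$. In step b, choose the outcome of largest value among those with $\kappa\le1+\varepsilon/2$. By Markov's inequality, the original distribution gives these outcomes probability at least $\varepsilon/3$. So (8) gives $E(1-v)\le60\delta/\varepsilon$ for the new choice. Apply Lemma 5.1 and the first inequality in (9). □

## 6 Limits on Other Interfaces

An interface built for one particular user has nothing to learn, so a lower bound needs a family of users. We attach such a family to every game.

The *$K$-fold blow-up* of a game with prior $\pi$ and habits $P$ has entities $(i,c)$ and queries $(j,\ell)$, where $c,\ell\in[K]$. The query $(j,\ell)$ matches $(i,c)$ if $j$ matches $i$. A table with one Boolean attribute per query realizes this relation. Entity $(i,c)$ has prior $\pi_i/K$.

For each pair with $P_{ij}>0$, draw an independent uniform permutation $\sigma_{ij}$ of $[K]$. The habits for $(i,c)$ give probability $P_{ij}$ to $(j,\sigma_{ij}(c))$. The interface may know the whole original game, but not the permutations. Payoffs in this section are averaged over them.

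A ranking function for the blow-up is *symmetric* if its entries have the form $q_{ji}/K$. Let $\bar U_\gamma(S,T)$ be the supremum of $U_\gamma(S,T)$ over symmetric ranking functions. By convexity, we may average any solution over the $K$ pairs that lie above each $(i,j)$. The program then has objective $\sum\pi_ix_{ij}$, the constraints (1), and

$$x_{ij}\le\frac{T\pi_iP_{ij}q_{ji}}{K^2},\qquad K\sum_{i,j}x_{ij}\Big(\log^+\frac{Kx_{ij}}{q_{ji}}+\gamma\Big)\le S. \tag{10}$$

In particular, its value does not depend on the permutations.

**Lemma 6.1** *Let $\sigma$ be a uniform permutation of $[K]$. A randomized adaptive procedure makes a bounded, possibly random, number $\nu$ of tests of the form "is $\sigma(c)=\ell$?". The number $G$ of distinct pairs with a positive answer satisfies $EG\le48\,E\nu/K$.*

Proof: We may assume that no test is repeated and that $K\ge4$. Call a positive answer a *hit*. Call a test $(c,\ell)$ *ordinary* if it is preceded by at most $K/4$ tests in row $c$, at most $K/4$ tests in column $\ell$, and at most $K/4$ hits.

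Given the past, $\sigma$ is uniform over the permutations consistent with it. Take one with $\sigma(c)=\ell$, and exchange its values at $c$ and some $c'\ne c$. The result is consistent unless one of $(c,\sigma(c'))$, $(c',\ell)$ and $(c',\sigma(c'))$ has been tested. For an ordinary test, this leaves at least $K/4-1$ choices of $c'$. Different choices of $\sigma$ and $c'$ give different permutations, and none of them maps $c$ to $\ell$. So an ordinary test is a hit with probability at most $4/K$.

At most $8\nu/K$ rows and columns receive more than $K/4$ tests, and each contains at most one hit. Hence $E\min\{G,\lfloor K/4\rfloor+1\}\le12E\nu/K$. Since $G\le K$, this minimum is at least $G/4$. □

**Theorem 6.2** *Consider the $K$-fold blow-up of any game, a user as in Section 3.2, and an interface that uses $S$ bits. Then $u_T\le\bar U_{-3}(S,\infty)$ for every $T\ge1$. If the interface is success-driven, or if the user is steady, then*

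$$u_T\ \le\ \bar U_{-3}(S,192T)+\frac{48}K.$$

Proof: Let $f_t$ be the function that gives the interface's answer to every query in round $t$. It is determined by the memory and the random string. Let $D_{ij}(t)$ be the number of labels $\ell$ for which $f_t(j,\ell)$ is a copy of $i$. Since $\sum_iD_{ij}(t)\le K$, there is a symmetric ranking function with

$$q_{ji}\ \ge\ \frac1{2K}\Big(ED_{ij}(T+1)+\frac1T\sum_{t\le T}ED_{ij}(t)\Big). \tag{11}$$

Write $f=f_{T+1}$ and $D_{ij}=D_{ij}(T+1)$. For $P_{ij}>0$, let $G_{ij}$ be the number of $c$ with $f(j,\sigma_{ij}(c))=(i,c)$. Let $x_{ij}$ be the probability that round $T+1$ succeeds through a copy of $j$, given that its intent is a copy of $i$. Then $u_T=\sum\pi_ix_{ij}$ and

$$Kx_{ij}\le EG_{ij}\le ED_{ij}.$$

Thus $x$ satisfies (1).

*Memory.* The memory has entropy at most $S$. The permutations are independent of one another and of the random string. Their mutual informations with $f$, in bits, therefore satisfy

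$$\sum_{i,j}I(\sigma_{ij};f)\le S. \tag{12}$$

Fix $(i,j)$, and let $G'$ be the count $G_{ij}$ computed with an independent copy of $\sigma_{ij}$. Any $r$ specified pairs all belong to a uniform permutation with probability at most $(K-r)!/K!$. As $D_{ij}\le K$, for $\zeta\ge0$ we obtain

$$E\big[(1+\zeta)^{G'}\mid f\big]\ \le\ \sum_{r=0}^{D_{ij}}\zeta^r\binom{D_{ij}}r\frac{(K-r)!}{K!}\ \le\ e^{\zeta D_{ij}/K}.$$

The Donsker–Varadhan inequality states that $(\ln2)\,I(X;Y)\ge E\psi(X,Y)-\ln Ee^{\psi(X',Y)}$ for bounded $\psi$, where $X'$ is a copy of $X$ independent of $Y$. Apply it with $\psi=G_{ij}\ln(1+\zeta)-\zeta D_{ij}/K$. By (11), every $x'\in[0,x_{ij}]$ satisfies

$$(\ln2)\,I(\sigma_{ij};f)\ \ge\ Kx'\ln(1+\zeta)-2\zeta q_{ji}.$$

If $Kx'>q_{ji}$, take $1+\zeta=Kx'/q_{ji}$. Since $2/\ln2<3$, this yields

$$I(\sigma_{ij};f)\ge Kx'\Big(\log^+\frac{Kx'}{q_{ji}}-3\Big).$$

The same inequality is trivial if $Kx'\le q_{ji}$. By (12), every nonnegative matrix below $x$ meets the memory constraint in (10) with $\gamma=-3$. This proves the first claim.

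*Time.* We generate the first $T$ rounds while accessing the permutations only through tests. A round in which the user does not explore needs no test, because her lists consist of pairs already found. Exploring rounds are handled in one of two ways.

- Suppose that the interface is success-driven. Draw the intent $(i,c)$ and the original query $j$. Test $\sigma_{ij}(c)=\ell$ for every $\ell$ with $f_t(j,\ell)=(i,c)$. A positive answer identifies the successful query. If there is none, neither player's new state depends on which query was submitted.
- Suppose that the user is steady. Given that she explores with the original pair $(i,j)$, the copy $c$ is uniform and independent of the past and of the permutations. Hence so is $\ell=\sigma_{ij}(c)$. Draw $\ell$ instead of $c$, and show $(j,\ell)$ to the interface. If it answers with a copy $(i,c')$ of $i$, test $\sigma_{ij}(c')=\ell$. After a failure, the value of $c$ is not needed.

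In both cases, round $t$ makes at most $\pi_iP_{ij}ED_{ij}(t)/K$ tests of $\sigma_{ij}$ in expectation. By (11), the expected total is at most $\nu_{ij}=2T\pi_iP_{ij}q_{ji}$.

Apply Lemma 6.1, treating the other permutations as part of the procedure's randomness. On average, at most $48\nu_{ij}/K$ copies of $i$ have a copy of $j$ on their lists. At most $K$ further tests check all the relevant answers of $f$, so also $EG_{ij}\le48(\nu_{ij}+K)/K$. A success in round $T+1$ comes either from a list or from exploration. Therefore

$$x_{ij}\ \le\ \frac{48\nu_{ij}}{K^2}+\frac{P_{ij}\,EG_{ij}}K\ \le\ \frac{192\,T\pi_iP_{ij}q_{ji}}{K^2}+\frac{48P_{ij}}K.$$

The matrix with entries $(x_{ij}-48P_{ij}/K)^+$ is thus feasible for (1) and (10), with time $192T$ and $\gamma=-3$. Its value is at least $u_T-48/K$. □

Combining the two theorems gives matching bounds.

**Corollary 6.3** *In the $K$-fold blow-up of any game, let $u^*(S,T)$ be the supremum of $u_T$ over success-driven interfaces that use $S$ bits. With the constants of Theorem 5.6 and $T\ge C$,*

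$$\bar U_\gamma\big(S,\lfloor T/C\rfloor\big)-\varepsilon-\eta_\infty\ \le\ u^*(S,T)\ \le\ \bar U_{-3}(S,192T)+\frac{48}K.$$

*For a steady user, the same bounds hold for the supremum over all interfaces that use $S$ bits.*

The two sides differ by a constant factor in time and an additive constant in bits per entity. This is precise enough to determine exponents.

**Corollary 6.4** *Fix $z>1$ and a Roth–Erev user. Take the $K$-fold blow-up of a game with one entity and $K$ queries, where $P_{1j}$ is proportional to $j^{-z}$. Let $T=\lceil K^{1+\tau}\rceil$ and $S=\beta K\log K$, with $\tau,\beta>0$ fixed. As $K\to\infty$,*

$$u^*(S,T)\ \longrightarrow\ \begin{cases}0&\text{if }\tau<1,\\[2pt] \min\Big\{1,\ \beta\,\dfrac{z-1}{z-\tau}\Big\}&\text{if }1<\tau<z.\end{cases}$$

*For $\tau\ge z$ and large $K$, payoff $1-\varepsilon$ is attainable with a number of bits per entity that does not depend on $K$.*

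Proof: On either side of Corollary 6.3, the program is to maximize $v=\sum_jx_j\le1$ subject to

$$x_j\le\Theta(K^{\tau-1}j^{-z}),\qquad\sum_jx_j\big(\log^+(Kx_j)+O(1)\big)\le S/K.$$

For $\tau<1$, the capacities sum to $o(1)$.

For $1<\tau\le z$, put $D=K^{(\tau-1)/(z-1)}$. If $\alpha>0$ is small and fixed, any mass $v\le1$ can be spread evenly over the first $\lfloor\alpha D\rfloor$ queries. This costs $v(\log(K/D)+O(1))$ bits per entity. The lower bound follows, and the case $\tau=z$ gives the last claim.

Conversely, the queries beyond $D\log K$ have total capacity $O((\log K)^{1-z})=o(1)$. By convexity, placing mass $v-o(1)$ on the others costs at least $v\log(K/D)-o(\log K)$. Finally, $\log(K/D)=\frac{z-\tau}{z-1}\log K$. □

The time bound of Theorem 6.2 does not extend to all interfaces against Roth–Erev users. Such a user explores less after each success. By rationing successes, an interface can therefore write the name of an entity into the frequencies of its failed queries.

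**Proposition 6.5** *For the Roth–Erev user with $A=1$, there are $K$-fold blow-ups in which success-driven interfaces need $\Omega(K^3)$ rounds to reach payoff $3/4$, whatever their memory. In the same games, an interface with unrestricted memory and updates reaches payoff $1-o(1)$ in $O(K^2\log^5K)$ rounds.*

Proof: Start from two equally likely entities. Each uses a shared query with probability $1-1/K$ and a private query with probability $1/K$. By Theorem 6.2 and (10), a success-driven interface has payoff at most $1/2+96T/K^3+48/K$.

The other interface first answers only copies of the shared query. It guesses an entity uniformly and returns it if that entity has no success yet. With high probability, after $O(K^2\log K)$ rounds every entity has exactly one success. The interface then knows a query that each entity uses with probability at least $1/2$, and each such query has two owners. So in $O(K\log K)$ rounds it can give every entity a prescribed number of further successes, up to three, with failure probability at most $K^{-2}$.

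Let $c_s$ be the $s$th binary digit of $c-1$. For $s=1,\dots,\lceil\log K\rceil$, the interface brings the list of each entity $(i,c)$ to length $2s+c_s$. It then returns nothing for $O(K^2\log^4K)$ rounds and counts the private queries. That of $(i,c)$ appears in each round with probability

$$\frac1{2K^2(1+2s+c_s)}.$$

The two possible mean counts are $\Omega(\log^3K)$ and differ by a relative amount $\Omega(1/\log K)$. With large enough constants, Chernoff's bound shows that all digits are read correctly with high probability.

The interface now answers the private queries correctly and ignores the shared ones. With high probability, each private query succeeds within $O(K^2\log^2K)$ rounds. It then gains $\log^2K$ further successes within $O(K\log^3K)$ rounds. Each list has only $O(\log K)$ other entries, so the payoff is $1-o(1)$. □

## 7 Conclusion & Future Work

We related the payoff of a mutual language to the time and memory spent on it through one convex program. Up to a constant factor in time and a constant number of bits per entity served, its value can be approached with a Roth–Erev user in every database with a known prior. In the same sense, no success-driven interface does better on large blow-ups.

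Several questions remain. Our constants are large, and we have not limited computation or the length of the random string. The memory bound holds in expectation, except in the setting of Corollary 5.7. The mechanism also gives up payoff while it learns, and it would be useful to know how much of this loss is necessary. Finally, Proposition 6.5 shows that a user's adaptation makes her failed queries informative. The best trade-off for interfaces that exploit this effect against Roth–Erev users is open.
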